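\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\conf}{\leftrightarrow}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Drot}{\Delta^{\mathrm{rot}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}

\title{A Pointwise View of Adversarially Robust Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Sharan, Zhang and Valiant defined two kinds of adversarially robust features: functions of a single point, and permutation-equivariant functions that assign values to a whole dataset at once. We ask whether the second kind can be more robust than the first. We show that it gains at most a universal constant factor, for every distribution, metric, perturbation radius and sample size. The proof rests on a construction that extends any robust feature of a dataset to new points, with no assumption on eigengaps or on the data. We also give lower bounds for features defined only up to sign or rotation, and a lower bound that holds on all but an exponentially small fraction of datasets. As an application, we determine up to constants the best robustness attainable on samples from a high-dimensional sphere, a setting in which every bound based on a single dataset is vacuous until the sample is exponentially large.
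\end{abstract}

\section{Introduction}

Adversarial examples are usually studied through classifiers, where robustness and accuracy have to be achieved together. \citet{garg} separated the two by asking only for a robust \emph{feature}: a function that varies across the data but changes little under small perturbations. They gave two definitions. In the first, a feature is a function of one point. In the second, a feature receives $n$ points, returns $n$ values, and faces an adversary who perturbs all the points at once. Their main construction, an eigenvector of the Laplacian of a neighborhood graph, is of the second kind.

The limits of the first kind are well understood, since they are isoperimetric properties of the distribution. On the unit sphere in $\R^d$, for instance, every function of unit variance can be changed substantially by perturbations of length about $1/\sqrt d$. This leads to our question: \emph{can a feature that sees the whole dataset escape the limits on features of one point?}

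There are two reasons to think that it might. First, the adversary has a harder job. It must find one perturbed dataset that damages many values simultaneously, and its attack on one point may undo its attack on another. Second, there are no labels to match, so the feature may decide what to measure after looking at the data. A sample of moderate size from the sphere consists of well-separated points, and for each such sample there is a perfectly robust feature.

We show that neither advantage is worth more than a constant factor. Any robust feature of datasets can be converted into a robust feature of points, at the same perturbation radius. Consequently the goal set by Garg et al., of finding the feature that is most robust in expectation over a random dataset, has an optimum that is essentially independent of the size of the dataset.

\subsection{Two Notions of Robustness}

Fix $\eps>0$ and a lower semicontinuous metric $\dist$ on $\R^d$, such as the Hamming distance or the distance in any norm. Let $B(x)=\{x':\dist(x,x')\le\eps\}$. For a dataset $X=(x_1,\dots,x_n)$ with $n\ge2$, let $B(X)=B(x_1)\times\dots\times B(x_n)$, and let $X_{-i}$ be $X$ with its $i$th point deleted. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The \emph{sensitivity} of a function of points, or of datasets, is
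\[
\Delta_f(x)=\sup_{x'\in B(x)}\norm{f(x')-f(x)},\qquad
\Delta_F(X)=\sup_{X'\in B(X)}\norm{F(X')-F(X)}.
\]

\begin{definition}
A \emph{point feature} is a bounded Borel function $f:\R^d\to\R$. For a distribution $D$, the optimal sensitivity of a point feature is
\[
\rho(D,\eps)=\inf\Big\{\big(\E_{x\sim D}\,\Delta_f(x)^2\big)^{1/2}:\ \Var_D f=1\Big\}.
\]
We put $\bar\rho(D,\eps)=\min\{1,\rho(D,\eps)\}$.
\end{definition}

We cap $\rho$ at $1$ because a feature whose sensitivity exceeds its standard deviation is no longer robust in a useful sense. By Markov's inequality, a feature with $\E\Delta_f^2\le\delta^2$ is $(\eps,\delta/\sqrt\gamma,\gamma)$ robust in the terminology of Garg et al.

For $v\in\R^n$ with average entry $\bar v$, let $\var v=\sum_i(v_i-\bar v)^2$. For a matrix with $n$ rows, $\var$ is the sum of this quantity over the columns.

\begin{definition}
A \emph{dataset feature} is a bounded Borel function $F:(\R^d)^n\to\R^n$ that is \emph{equivariant}, meaning that $F(\sigma X)=\sigma F(X)$ for every permutation $\sigma$. The optimal sensitivity of a dataset feature is
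\[
\rho_n(D,\eps)=\inf\Big\{\big(\E_{X\sim D^n}\,\Delta_F(X)^2\big)^{1/2}:\ \E_{X\sim D^n}\var F(X)=1\Big\}.
\]
\end{definition}

Garg et al.\ call $F$ $(\eps,\delta)$ robust for $X$ when $\Delta_F(X)\le\delta$. They require $\var F(X)=1$ for each dataset. We require this only on average, so our lower bounds apply to their normalization as well.

\subsection{Summary of Results}

In Section~\ref{s:extension}, we extend an arbitrary dataset feature to new points, with a guarantee that holds for every dataset. In Section~\ref{s:lower}, we answer the question above by proving that
\[
\tfrac1{12}\,\bar\rho(D,\eps)\ \le\ \rho_n(D,\eps)\ \le\ \sqrt2\,\rho(D,\eps)\qquad\text{for every }n\ge2.
\]
We then show that $k$ features defined up to rotation gain at most a factor $O(\sqrt k)$ when $n>2k$, and that this is tight. We also show that a feature with well-spread values can beat the lower bound only with exponentially small probability. In Section~\ref{s:spheres}, we deduce that $\rho_n=\Theta(\min\{1,\eps\sqrt d\})$ on the sphere for every $n$, and that on two concentric spheres the only robust feature is essentially the identity of the sphere. Full proofs follow the references.

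\subsection{Shortcomings and Future Work}

Our conversion optimizes over all perturbations of a dataset and is not computationally efficient. Dataset features may therefore still be easier to compute than equally robust point features. The extension in Section~\ref{s:extension} is evaluated against unperturbed reference points, as is the extension of Garg et al. From $k$ dataset features we obtain one point feature, and it would be interesting to obtain $k$ uncorrelated ones. The high-probability bound, unlike the other results, loses a factor of two in the radius. We have not optimized the constants, and we report no experiments.

\subsection{Related Work}

The closest results are Theorems 3 and 4 of \citet{garg}. The former extends their spectral feature to new points under an eigengap hypothesis. The latter limits the robustness of any feature on a fixed dataset, in terms of degrees and eigenvalues of its neighborhood graphs. As its authors note, it may require a very large dataset to be informative. We know of no earlier comparison between the two definitions for general features.

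For functions of one point, the role of concentration of measure was developed by \citet{gilmer}, \citet{fawzi} and \citet{mahloujifar}. For clustering, \citet{ackerman} prove an impossibility result on specially constructed datasets, whereas our bounds concern typical samples. In supervised learning, \citet{montasser} study transductive learners that label a perturbed batch. Their Section 4 explains that the usual reduction to single test points fails because a supremum and an average occur in the wrong order. We meet the same obstacle, with the added difficulty that there is no fixed target: the values to be preserved depend on the whole dataset. We follow them in working with pairs of points that share a perturbation.

Our proofs borrow several ideas. For a graph metric and $\eps=1$, the quantity $\rho^2$ is the parameter $\lambda_\infty$ of \citet{bht}. The two-point inequalities we use are the constraints in the variational formula of \citet{roch} for the fastest mixing Markov chain; see also \citet{otz}. Replacing a map on a product space by a nearby smoother map is the standard route to metric cotype inequalities \citep{mn,gmn}, and \citet{emn} prove such inequalities using barycenters and uniform convexity. Those arguments average over random steps in a discrete torus. We need worst-case steps in an arbitrary metric, and for this we use centers of smallest enclosing balls. Charging the movement of a center to the growth of a radius is familiar from coresets \citep{bc}. Our average over subsets is the formula of \citet{owen} for the Shapley value.

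\subsection{Background: Smallest Enclosing Balls}

Let $H$ be a finite-dimensional Euclidean space. Given a nonempty bounded family of pairs $(a_t,b_t)\in H\times[0,\infty)$, consider
\[
Q(w)=\sup_t\big(\norm{a_t-w}^2-b_t\big).
\]
This function has a unique minimizer $c$, which we call the \emph{center} of the family. We call $V=Q(c)$ its \emph{value}. When all $b_t$ vanish, $c$ and $V$ are the center and squared radius of the smallest ball containing the points $a_t$.

We need two classical facts, both proved in Lemma~\ref{lem:center}. The first is that
\begin{equation}\label{eq:growth}
Q(w)\ge V+\norm{w-c}^2\qquad\text{for all }w.
\end{equation}
Thus, if enlarging the family moves its center by $s$, then its value grows by at least $s^2$. The second is that $V\le0$ whenever $\norm{a_s-a_t}^2\le b_s+b_t$ for all $s,t$. This is an intersection property of the kind used in the extension theorems of Kirszbraun and \citet{minty}.

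\section{Robust Features for New Points}\label{s:extension}

Let $F$ be a dataset feature, and let $Z$ be a reference set of $n-1$ points. The obvious value to give a new point $x$ is $F_1(x,Z)$. A toy example shows that this can destroy robustness. On the real line with $\eps=1/2$, let $F_i(X)=\sgn(x_i)/\sqrt n$, except that the sign is reversed if $x_i$ is the only non-integer in $X$. For $X\in\{-1,1\}^n$, the adversary can change at most one value, so $\Delta_F(X)=2/\sqrt n$. Yet the obvious extension changes sign under every nonzero perturbation of a test point $x=\pm1$.

We therefore smooth $F$ first. Call two points \emph{confusable}, written $x\conf y$, if $B(x)\cap B(y)\ne\emptyset$. For $S\subseteq[n]$, consider all datasets $Y$ obtained from $X$ by replacing each point indexed by $S$ with a confusable point. Let $c_S(X)$ and $V_S(X)$ be the center and value of the pairs $(F(Y),2\Delta_F(Y)^2)$. The second entry discounts datasets on which $F$ is unreliable. The smoothed feature $\widetilde F(X)$ is the average of $c_S(X)$ over a random set $S$. One more center, taken over the possible origins of the test point, gives the extension in the following theorem.

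\begin{restatable}{theorem}{thmext}\label{thm:ext}
Let $F:(\R^d)^n\to\R^{n\times k}$ be any bounded map, with rows $F_1,\dots,F_n$. There are functions $f_{i,Z}:\R^d\to\R^k$, indexed by $i\in[n]$ and $Z\in(\R^d)^{n-1}$, such that every dataset $X$ satisfies
\[
\sum_{i=1}^n\ \sup_{x'\in B(x_i)}\norm{f_{i,X_{-i}}(x')-F_i(X)}^2
\ \le\ 18\sup_{X'\in B(X)}\ \sum_{i=1}^n\norm{F_i(X')-F_i(X)}^2 .
\]
If $F$ is equivariant, then $f_{i,Z}$ depends neither on $i$ nor on the order of $Z$.
\end{restatable}

On the right, one perturbed dataset must serve for all $n$ values. On the left, the adversary mounts a separate attack on each point. The theorem says that the extension withstands these attacks and also reproduces the original values of $F$. In the toy example, the obvious extension would need the constant $n$ in place of $18$.

Here is the idea of the proof. Add indices to $S$ one at a time. The value starts at $V_\emptyset(X)=-2\Delta_F(X)^2$ and ends at no more than $2\Delta_F(X)^2$, so the $n$ increments sum to at most $4\Delta_F(X)^2$. Suppose that replacing $x_i$ by a confusable point moves the center $c_S$ a long way. Then \eqref{eq:growth} forces a large increment when $i$ is added, at one of the two datasets involved. Each point's worst-case influence on the center is thus charged to its own increment, and the influences share one budget. No compatibility between the attacks on different points is needed.

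\section{A Lower Bound for Every Sample Size}\label{s:lower}

We now compare the two optimal sensitivities.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
For every distribution $D$, every $\eps>0$ and every $n\ge2$,
\[
\frac{1}{12}\,\bar\rho(D,\eps)\ \le\ \rho_n(D,\eps)\ \le\ \sqrt{\frac{n}{n-1}}\ \rho(D,\eps).
\]
\end{restatable}

The upper bound comes from applying one point feature to each point. For the lower bound, we must find a point feature that is robust and also has large variance. Theorem~\ref{thm:ext} alone does not provide one, since $F_1(x,Z)$ might vary mainly with $Z$. Instead we use the difference $\widetilde F_1-\widetilde F_2$. By equivariance it changes sign when $x_1$ and $x_2$ are exchanged, so it must vary with these two points.

The lower bound is a reduction: on discrete data, it turns a dataset feature into a rule that learns a point feature from $n-1$ unlabeled samples (Remark~\ref{rem:learn}). For large $n$, the upper bound also holds, up to a factor of two, with the variance normalized separately on each dataset (Remark~\ref{rem:norm}).

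\subsection{Features Defined up to Sign or Rotation}

An eigenvector is determined only up to sign, and an orthonormal basis of an eigenspace only up to an orthogonal map. An adversary should get no credit for such changes. Call a bounded Borel map $F:(\R^d)^n\to\R^{n\times k}$ \emph{equivariant up to rotation} if, for all $\sigma$ and $X$, we have $F(\sigma X)=\sigma F(X)U$ for some orthogonal $k\times k$ matrix $U$. Define
\[
\Drot_F(X)=\sup_{X'\in B(X)}\ \min_{U\text{ orthogonal}}\norm{F(X')-F(X)U}.
\]
For $k=1$, this is sensitivity up to sign.

\begin{restatable}{theorem}{thmrot}\label{thm:rot}
Let $n\ge 2k+1$, and let $F:(\R^d)^n\to\R^{n\times k}$ be equivariant up to rotation. Then, for $X\sim D^n$,
\[
\E\,\Drot_F(X)^2\ \ge\ \frac{\bar\rho(D,\eps)^2}{10^6\,k}\ \E\var F(X).
\]
\end{restatable}

The dependence on $k$ is optimal, as we show in Section~\ref{s:spheres}. Some condition on $n$ is also needed. When $n=k+1$, the constant map whose rows form a centered regular simplex is equivariant up to rotation and has zero sensitivity.

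Theorem 2 of \citet{garg} allows an invertible matrix in place of $U$. For features with orthonormal columns, such as theirs, this changes the sensitivity by at most a factor $\sqrt2$. Indeed, if $s_j\in[0,1]$ are the singular values of $F(X)^TF(X')$, the two squared distances are $2\sum_j(1-s_j)$ and $\sum_j(1-s_j^2)$.

\subsection{A Lower Bound on Almost Every Dataset}

A bound in expectation leaves open the possibility that a feature is robust on, say, half of all datasets. We rule this out for features whose variation is shared among many points. Define the \emph{spread} of $v\in\R^n$ by
\[
\spr v=\avg_{i\ne j}\ \min\{1,\ n(v_i-v_j)^2\}.
\]

\begin{restatable}{theorem}{thmhp}\label{thm:hp}
Let $n\ge3$, and let $F:(\R^d)^n\to\R^n$ be equivariant up to sign. For $\beta\in(0,1]$, put $\delta=\beta\,\bar\rho(D,\eps/2)/600$. Then
\[
\Pr_{X\sim D^n}\big[\spr F(X)\ge\beta\ \text{ and }\ \Drot_F(X)\le\delta\big]\ \le\ e^{-\delta^2n}.
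\]
\end{restatable}

For example, take any rule that splits a dataset into two unnamed clusters without regard to the order of the points, and encode the clusters by the values $\pm1/(2\sqrt n)$. If both clusters contain at least a quarter of the points, the spread is at least $\beta=3/8$. So, except with probability $e^{-\delta^2n}$, either the split is unbalanced or some perturbation moves more than a $\delta^2$ fraction of the points between clusters, however the clusters are matched.

The spread condition cannot be replaced by a variance condition. For Gaussian samples on the line and fixed $\eps$, the largest point leads by more than $2\eps$ with probability at least $n^{-O(1)}$. On that event, the indicator of the largest point has zero sensitivity.

\section{Synthetic Setting: Adversarial Spheres}\label{s:spheres}

In this section the metric is Euclidean. A distribution has \emph{Poincar\'e constant} at most $\kappa^2$ if $\Var u\le\kappa^2\,\E|\nabla u|^2$ for all bounded Lipschitz $u$, where $|\nabla u|(x)=\limsup_{y\to x}|u(y)-u(x)|/\norm{y-x}$. This holds with $\kappa=1$ for the standard Gaussian, and with $\kappa=R/\sqrt{d-1}$ for the uniform distribution on a sphere of radius $R$ in $\R^d$, $d\ge2$ \citep{ledoux}.

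Suppose that $D$ is a finite mixture, and let $\ell_i$ be the component from which $x_i$ was drawn. Let $\var_\ell v$ be the squared distance from $v\in\R^n$ to the vectors that are constant on each class $\{i:\ell_i=a\}$.

\begin{restatable}{theorem}{thmspheres}\label{thm:spheres}
If every component of $D$ has Poincar\'e constant at most $\kappa^2$, then every dataset feature satisfies
\[
\big(\E\var_\ell F(X)\big)^{1/2}\ \le\ 12\Big(1+\frac{2\kappa}{\eps}\Big)\big(\E\,\Delta_F(X)^2\big)^{1/2}.
\]
If $D$ is uniform on the unit sphere in $\R^d$, then for every $n\ge2$,
\[
\tfrac1{36}\min\{1,\eps\sqrt{d-1}\}\ \le\ \rho_n(D,\eps)\ \le\ \sqrt2\,\min\{2,\eps\sqrt d\}.
\]
\end{restatable}

Consider the two concentric spheres of \citet{gilmer}, with radii $1$ and $R>1$. \citet{garg} show that spectral features robustly identify the sphere on which a point lies, for $\eps=(R-1)/8$. Theorem~\ref{thm:spheres} gives a converse. As soon as $\eps\ge R/\sqrt{d-1}$, any dataset feature with root-mean-square sensitivity $\delta$ is within root-mean-square distance $36\delta$ of a vector that is constant on each sphere.

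On a single sphere, two natural approaches cannot give this lower bound. The first is to examine one dataset. If $\eps\le1/2$, then with probability at least $1-n^2e^{-d/8}$ the balls $B(x_i)$ are disjoint. We may then pick any centered unit vector $v$ and set $F=\sigma v$ on each $B(\sigma X)$, obtaining $\Delta_F(X)=0$. Every bound that holds for all features at a given dataset, including Theorem 4 of Garg et al., is therefore vacuous until $n$ is exponential in $d$.

The second approach is to use an attack that does not depend on $F$, such as a step of a Markov chain. Take $F_i(X)=\sqrt{d/(n-1)}\,\psi(\langle\theta,x_i\rangle)$, where $\psi$ clips to $[-1,1]$ and $\theta$ is a random unit vector. Any such attack changes $F$ by at most $\sqrt2\,\eps$ in root mean square, so it misses the factor $\sqrt d$.

The sphere also shows that Theorem~\ref{thm:rot} is tight. For $k\le d$, let $F_i(X)$ consist of the first $k$ coordinates of $x_i$, clipped by $\psi$ and scaled by $\sqrt{d/(k(n-1))}$. Then $\E\var F=1$ and $\Delta_F^2\le2\eps^2d/k$, which is $O(\bar\rho^2/k)$ for $\eps\le1/\sqrt d$.

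\section{Conclusion}

We asked whether a feature becomes more robust when it is computed from a whole dataset, and showed that the gain is at most a constant factor. The existence of robust features in either sense is governed by the single quantity $\rho(D,\eps)$. Isoperimetric bounds for individual points therefore also constrain spectral embeddings, clustering rules and other procedures that ignore the order of their input. It remains open for which features the conversion can be made efficient.

\section*{Proof of Theorem \ref{thm:ext}}

We begin with three lemmas that are used throughout. This section involves no distribution and needs no measurability.

\begin{lemma}\label{lem:center}
A nonempty bounded family $(a_t,b_t)$ has a unique center $c$. The center lies in the closed convex hull of the $a_t$ and satisfies \eqref{eq:growth}. If $\norm{a_s-a_t}^2\le b_s+b_t$ for all $s,t$, then $\norm{a_t-c}^2\le b_t$ for all $t$.
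\end{lemma}
\begin{proof}
The function $Q(w)-\norm w^2$ is a finite-valued supremum of affine functions, and so is convex. Hence $Q$ is continuous and tends to infinity, and it has a minimizer $c$. For $0<\theta<1$,
\[
V\le Q\big((1-\theta)c+\theta w\big)\le(1-\theta)V+\theta Q(w)-\theta(1-\theta)\norm{w-c}^2 .
\]
Subtracting $V$, dividing by $\theta$ and letting $\theta\to0$ gives \eqref{eq:growth}, and with it uniqueness.

Taking the closure of the family changes neither $Q$ nor the hypothesis, so assume that the family is compact. Call $t$ active if it attains the supremum in $Q(c)$. Then $c$ lies in the convex hull of the active $a_t$, since otherwise a small step toward that compact convex set would decrease $Q$. Write $c=\sum_tp_ta_t$ as a finite convex combination of active points. Under the last hypothesis,
\[
V=\sum_tp_t\big(\norm{a_t-c}^2-b_t\big)=\frac12\sum_{s,t}p_sp_t\big(\norm{a_s-a_t}^2-b_s-b_t\big)\le0. \qedhere
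\]
\end{proof}

We set up the construction of Section~\ref{s:extension} in slightly greater generality. Let $\Omega$ be a set of datasets, and let $\Phi:\Omega\to H$ and $G:\Omega\to[0,\infty)$ be bounded. For any dataset $X$, whether or not it lies in $\Omega$, put
\[
N_S(X)=\{Y\in\Omega:\ y_j\conf x_j\text{ for }j\in S,\ \ y_j=x_j\text{ for }j\notin S\}.
\]
Let $c_S(X)$ and $V_S(X)$ be the center and value of $(\Phi(Y),G(Y))_{Y\in N_S(X)}$. If this family is empty, set $c_S(X)=0$ and $V_S(X)=-\infty$. Write $X\conf_iY$ if $x_i\conf y_i$ and $X_{-i}=Y_{-i}$. We abbreviate $S\cup\{i\}$ to $S+i$ and $S\setminus\{i\}$ to $S-i$.

\begin{lemma}\label{lem:step}
Let $i\notin S$ and $X\conf_iY$. Then $V_{S+i}(X)\ge V_S(Y)$. If $N_S(X)$ and $N_S(Y)$ are nonempty and $p\in[0,1]$, then the functions $m=(1-p)c_S+p\,c_{S+i}$ and $\Gamma=V_{S+i}-V_S$ satisfy
\[
\norm{m(X)-m(Y)}\le\max\{p,1-p\}\sqrt{2\big(\Gamma(X)+\Gamma(Y)\big)}.
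\]
\end{lemma}
\begin{proof}
The definitions give $N_S(Y)\subseteq N_{S+i}(X)$, which proves the first claim. Write $a=c_S$ and $b=c_{S+i}$. The same inclusion, together with \eqref{eq:growth} for the family indexed by $N_S(Y)$ at the point $w=b(X)$, gives
\[
V_{S+i}(X)\ge V_S(Y)+\norm{b(X)-a(Y)}^2 .
\]
Since $\conf_i$ is symmetric and reflexive, this also holds with $(X,Y)$ replaced by $(Y,X)$, $(X,X)$ or $(Y,Y)$. Adding these inequalities in pairs, we get
\begin{align*}
\norm{b(X)-a(Y)}^2+\norm{b(Y)-a(X)}^2&\le\Gamma(X)+\Gamma(Y),\\
\norm{b(X)-a(X)}^2+\norm{b(Y)-a(Y)}^2&\le\Gamma(X)+\Gamma(Y).
\end{align*}
Now
\begin{align*}
m(X)-m(Y)={}&\tfrac12\big[(b(X)-a(Y))-(b(Y)-a(X))\big]\\
&+(p-\tfrac12)\big[(b(X)-a(X))-(b(Y)-a(Y))\big].
\end{align*}
Each bracket has norm at most $\sqrt{2(\Gamma(X)+\Gamma(Y))}$, and $\frac12+|p-\frac12|=\max\{p,1-p\}$.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
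Let $\Phi:(\R^d)^n\to H$ be bounded, and let $\Omega$ be any set of datasets. There are bounded functions $\widetilde\Phi:\Omega\to H$ and $g_1,\dots,g_n:\Omega\to[0,\infty)$ such that, for $X,Y\in\Omega$,
\begin{enumerate}
\item[(a)] $\norm{\widetilde\Phi(X)-\Phi(X)}\le2\Delta_\Phi(X)$;
\item[(b)] $\sum_ig_i(X)\le5\Delta_\Phi(X)^2$;
\item[(c)] $\norm{\widetilde\Phi(X)-\widetilde\Phi(Y)}^2\le g_i(X)+g_i(Y)$ whenever $X\conf_iY$.
\end{enumerate}
Suppose also that permutations act on $H$ by linear isometries, that $\Phi$ is equivariant, and that $\Omega$ is permutation invariant. Then $\widetilde\Phi$ is equivariant and $g_{\sigma(i)}(\sigma X)=g_i(X)$.
\end{lemma}
\begin{proof}
Take $G=2\Delta_\Phi^2$, and let $X\in\Omega$. Every $Y\in N_S(X)$ shares a perturbation with $X$, so
\[
\norm{\Phi(Y)-\Phi(X)}^2\le\big(\Delta_\Phi(X)+\Delta_\Phi(Y)\big)^2\le G(X)+G(Y).
\]
Trying $w=\Phi(X)$ in the definition of the value shows that $V_S(X)\le G(X)$. Also $X\in N_S(X)$, and $N_\emptyset(X)=\{X\}$. Therefore
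\begin{equation}\label{eq:budget}
\norm{c_S(X)-\Phi(X)}^2\le V_S(X)+G(X)=V_S(X)-V_\emptyset(X)\le4\Delta_\Phi(X)^2 .
\end{equation}

Let $\E_p$ denote expectation over a set $S$ that contains each index independently with probability $p$. Define
\[
\widetilde\Phi(X)=\int_0^1\E_p\,c_S(X)\,dp,\qquad
g_i(X)=\frac76\int_0^1\E_p\big[V_{S+i}(X)-V_{S-i}(X)\big]\,dp .
\]
The $g_i$ are nonnegative because $V_S$ increases with $S$. Part (a) follows by averaging \eqref{eq:budget}. For (b), the chain rule gives $\frac{d}{dp}\E_pV_S=\sum_i\E_p[V_{S+i}-V_{S-i}]$. Hence
\[
\sum_ig_i=\tfrac76\,(V_{[n]}-V_\emptyset)\le\tfrac{14}3\,\Delta_\Phi^2 .
\]
For (c), note that $\E_pc_S=\E_p[(1-p)c_{S-i}+p\,c_{S+i}]$. Apply Lemma~\ref{lem:step} to $S-i$, and then the Cauchy--Schwarz inequality:
\[
\norm{\widetilde\Phi(X)-\widetilde\Phi(Y)}^2\le\Big(\int_0^1\max\{p,1-p\}^2\,dp\Big)\cdot2\cdot\frac67\,\big(g_i(X)+g_i(Y)\big).
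\]
The integral equals $7/12$, which proves (c).

Under the symmetry assumptions, $G$ is invariant and $N_{\sigma S}(\sigma X)=\sigma N_S(X)$. Centers are unique, so $c_{\sigma S}(\sigma X)=\sigma c_S(X)$ and $V_{\sigma S}(\sigma X)=V_S(X)$. The last claim follows because the law of $S$ is permutation invariant.
\end{proof}

\thmext*
\begin{proof}
Apply Lemma~\ref{lem:smooth} to $\Phi=F$, with $\Omega$ the set of all datasets. Define $f_{i,Z}(z)$ to be the center of the family
\[
\big\{(\widetilde F_i(Y),\,g_i(Y)):\ Y_{-i}=Z,\ y_i\in B(z)\big\}.
\]
Any two points of $B(z)$ are confusable, so by (c) this family satisfies the last hypothesis of Lemma~\ref{lem:center}. If $Z=X_{-i}$ and $z=x'\in B(x_i)$, then $X$ is one of the datasets $Y$. Thus $\norm{f_{i,X_{-i}}(x')-\widetilde F_i(X)}^2\le g_i(X)$. By the triangle inequality, (a) and (b), the left side of the theorem is at most
\[
\Big(\big(\textstyle\sum_ig_i(X)\big)^{1/2}+\norm{\widetilde F(X)-F(X)}\Big)^2\le(\sqrt5+2)^2\Delta_F(X)^2\le18\Delta_F(X)^2 .
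\]
If $F$ is equivariant, then $\widetilde F_i(Y)$ and $g_i(Y)$ are determined by $y_i$ and the multiset $Y_{-i}$, in a way that does not depend on $i$. This gives the last claim.
\end{proof}

\section*{Proof of Theorem \ref{thm:main}}

We first settle measurability, which is automatic for countably supported distributions. Sensitivities of Borel maps are universally measurable by the measurable projection theorem. Call a function \emph{tame} on $A$ if $A$ is a countable union of compact sets, on each of which the function is continuous. By Lusin's theorem, finitely many measurable functions become tame once a null set is discarded. For invariant or equivariant functions on an invariant set of datasets, the remaining set can be made invariant by adding the permuted copies of its compact pieces.

The relations $\dist(x,y)\le\eps$ and $x\conf y$ are $\sigma$-compact. The supremum of a tame function over the sections of a $\sigma$-compact relation is Borel, because its strict superlevel sets are projections of $\sigma$-compact sets. So for the families below, $Q(w)$ is a Borel function of the parameters for each $w$. The value is Borel, being an infimum over rational $w$. By \eqref{eq:growth}, the center is the limit as $j\to\infty$ of the first rational point, in a fixed enumeration, with $Q(w)<V+1/j$. It is therefore Borel too. From now on we apply Lemma~\ref{lem:smooth} with an invariant set $\Omega$ of full measure on which $\Phi$ and $\Delta_\Phi$ are tame, so that $\widetilde\Phi$ and the $g_i$ are Borel.

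\begin{lemma}\label{lem:point}
Let $u$ and $g\ge0$ be bounded real Borel functions on a Borel set $A$ with $D(A)=1$. If $(u(x)-u(y))^2\le g(x)+g(y)$ for all confusable $x,y\in A$, then $\bar\rho(D,\eps)^2\Var_Du\le9\,\E_Dg$.
\end{lemma}
\begin{proof}
Discard a null set so that $u$ and $g$ are tame. Let $f(z)$ be the center of $(u(x),g(x))_{x\in A\cap B(z)}$, or $0$ if this family is empty. Then $f$ is bounded and Borel. By Lemma~\ref{lem:center}, $|f(z)-u(x)|\le\sqrt{g(x)}$ for all $x\in A$ and $z\in B(x)$. On $A$ we therefore have $|f-u|\le\sqrt g$ and $\Delta_f\le2\sqrt g$. Since $\bar\rho\le\rho$ and $\bar\rho\le1$,
\[
\bar\rho\sqrt{\Var u}\le\bar\rho\sqrt{\Var f}+\sqrt{\E g}\le\sqrt{\E\Delta_f^2}+\sqrt{\E g}\le3\sqrt{\E g}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:anti}
Let $X$ have independent points, and suppose that $x_i$ and $x_j$, where $i\ne j$, both have law $D$. Let $h$ and $g_i,g_j\ge0$ be bounded real Borel functions on an invariant Borel set $\Omega$ of full measure. Suppose that $h$ changes sign when $x_i$ and $x_j$ are exchanged. Suppose also that, for $l\in\{i,j\}$,
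\[
(h(X)-h(Y))^2\le g_l(X)+g_l(Y)\qquad\text{whenever }X,Y\in\Omega\text{ and }X\conf_lY.
\]
Then $\bar\rho(D,\eps)^2\,\E h^2\le9\,\E[g_i+g_j]$.
\end{lemma}
\begin{proof}
Given the points other than $x_i$ and $x_j$, the function $h$ has mean zero. The Efron--Stein inequality in these two variables gives
\[
\E h^2\le\E\Var_{x_i}h+\E\Var_{x_j}h,
\]
where $\Var_{x_l}$ is the variance in $x_l$ with all other points fixed. Almost every section of $\Omega$ has full measure, so Lemma~\ref{lem:point} applies to both terms.
\end{proof}

We prove the lower bound for mixtures, since we need that form for Theorem~\ref{thm:spheres}.

\begin{lemma}\label{lem:mix}
Let $D$ be a finite mixture of distributions $D_a$ with positive weights, and let $r=\min_a\bar\rho(D_a,\eps)$. Every dataset feature satisfies $r\,(\E\var_\ell F)^{1/2}\le12\,(\E\Delta_F^2)^{1/2}$.
\end{lemma}
\begin{proof}
Let $\delta^2=\E\Delta_F^2$, and apply Lemma~\ref{lem:smooth} to $F$. Condition on the labels $\ell$. The points remain independent, and $\Omega$ still has full measure. Let $I$ be a class of size $m\ge2$. For distinct $i,j\in I$, the function $h_{ij}=(\widetilde F_i-\widetilde F_j)/\sqrt2$ satisfies the hypotheses of Lemma~\ref{lem:anti}, by equivariance and (c). Since $\var(\widetilde F|_I)=\frac2m\sum_{\{i,j\}\subseteq I}h_{ij}^2$, we get
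\[
r^2\,\E\big[\var(\widetilde F|_I)\mid\ell\big]\le\frac{18}m\sum_{\{i,j\}\subseteq I}\E[g_i+g_j\mid\ell]\le18\sum_{i\in I}\E[g_i\mid\ell].
\]
Summing over the classes, averaging over $\ell$ and using (b) gives $r^2\,\E\var_\ell\widetilde F\le90\delta^2$. The function $\sqrt{\var_\ell}$ is a seminorm bounded by $\norm\cdot$. So (a) and $r\le1$ give
\[
r\,(\E\var_\ell F)^{1/2}\le(\sqrt{90}+2)\,\delta\le12\delta.\qedhere
\]
\end{proof}

\thmmain*
\begin{proof}
The lower bound is Lemma~\ref{lem:mix} with one component. For the upper bound, let $\Var_Df=1$ and put $F_i(X)=f(x_i)/\sqrt{n-1}$. Then $\E\var F=1$ and $\E\Delta_F^2=\frac n{n-1}\E\Delta_f^2$.
\end{proof}

\begin{remark}\label{rem:learn}
The reduction need not know $D$. Take $\Omega$ to be the set of all datasets. Given $Z\in(\R^d)^{n-1}$, let $f_Z$ be the function built in Lemma~\ref{lem:point} from $A=\R^d$, $u=\sqrt n\,h_{12}(\cdot,Z)$ and $g=n\,g_1(\cdot,Z)$, with nothing discarded. Let $D$ be any countably supported distribution under which $\E\var F=1$ and $\E\Delta_F^2=\delta^2\le1/400$, and let $Z\sim D^{n-1}$. By symmetry $\E g\le5\delta^2$, so $\E\Delta_{f_Z}^2\le20\delta^2$. The Efron--Stein step and (a) give
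\[
\E\Var_Du\ge\frac n2\,\E h_{12}^2=\frac{n}{2(n-1)}\,\E\var\widetilde F\ge\frac{(1-2\delta)^2}2 .
\]
Hence $(\E\Var_Df_Z)^{1/2}\ge(1-2\delta)/\sqrt2-\sqrt5\,\delta\ge1/2$.
\end{remark}

\begin{remark}\label{rem:norm}
Given $f$ with $\Var_Df=1$, let $F(X)$ be the vector $v=(f(x_i))_i$ after centering and scaling to unit length. Set $F(X)=0$ if $v$ is constant, which has exponentially small probability. Then $\Delta_F^2\le4\min\{1,\sum_i\Delta_f(x_i)^2/\var v\}$ whenever $v$ is not constant, and $\Delta_F\le2$ always. The law of large numbers gives $\limsup_{n\to\infty}\E\Delta_F^2\le4\,\E\Delta_f^2$.
\end{remark}

\section*{Proof of Theorem \ref{thm:rot}}

Differences of feature values are not invariant under rotation, so we use differences of distances. The next lemma says that these cannot all be small. Averages are over distinct indices.

\begin{lemma}\label{lem:equi}
Let $v_1,\dots,v_n\in\R^k$ with $n\ge2k+1$, and let $r_{ij}=\norm{v_i-v_j}$. Then
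\[
\avg r_{ij}^2\le540\,k\,\avg(r_{li}-r_{lj})^2 .
\]
\end{lemma}
\begin{proof}
Let $m$ and $s^2$ be the mean and variance of $r_{ij}$ over pairs, and let $\tau=\avg(r_{li}-r_{lj})^2$. Choose two unordered pairs independently. Given that they share exactly one index, the mean squared difference of their distances is $\tau$. Given that they are disjoint, it is at most $4\tau$, as we see by passing through a random pair that meets both. Hence $2s^2\le4\tau$. It now suffices to prove that $m^2\le134(k+1)s^2$, since then $m^2+s^2\le270ks^2$. We may assume that $s<m/2$.

Choose $z$ with $\sum_{j\ne z}(r_{zj}-m)^2\le(n-1)s^2$. Let $J$ consist of $z$ and all $j$ with $r_{zj}\le2m$, and let $N=|J|$. At most $(n-1)/4$ indices are excluded. Thus $N\ge3n/4$, and $q=N-k-1\ge(n-1)/4$.

Let $A$ be the symmetric matrix indexed by $J$ with zero diagonal and off-diagonal entries $r_{ij}^2-m^2$. The conditions $\sum_ia_i=0$ and $\sum_ia_iv_i=0$ define a subspace of $\R^J$ of dimension at least $q$. On this subspace $\sum_{i,j}a_ia_jr_{ij}^2=0$, and so $a^TAa=m^2\norm a^2$. In a suitable orthonormal basis, $A$ therefore has $q$ diagonal entries equal to $m^2$. Its trace is zero, so the other $k+1$ diagonal entries sum to $-qm^2$. Thus
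\[
\norm A^2\ge qm^4+\frac{q^2m^4}{k+1}=\frac{qN\,m^4}{k+1}\ge\frac{3n(n-1)\,m^4}{16(k+1)} .
\]
On the other hand, $r_{ij}\le4m$ on $J$, so $|A_{ij}|\le5m|r_{ij}-m|$ and $\norm A^2\le25m^2n(n-1)s^2$. Comparing the two bounds gives $m^2\le\frac{400}3(k+1)s^2$.
\end{proof}

For $F$ equivariant up to rotation, define the $n\times n$ matrix
\[
K(X)=\big(F(X)F(X)^T\big)^{1/2}.
\]
It satisfies $K(\sigma X)=\sigma K(X)\sigma^T$ and $\norm{K(e_i-e_j)}=\norm{F_i-F_j}$. The inequality of \citet{ay} states that $\norm{(AA^T)^{1/2}-(A'A'^T)^{1/2}}\le\sqrt2\,\norm{A-A'}$ for square matrices $A,A'$. Padding with zero columns, we obtain
\begin{equation}\label{eq:ay}
\Delta_K\le\sqrt2\,\Drot_F .
\end{equation}

For an $n\times n$ matrix $C$ and distinct $l,i,j$, put
\[
T_{lij}(C)=\norm{C(e_l-e_i)}-\norm{C(e_l-e_j)}.
\]
This function is $\sqrt8$-Lipschitz, and it changes sign when $C$ is conjugated by the transposition of $i$ and $j$. Every matrix $W$ satisfies $\sum_{i<j}\norm{W(e_i-e_j)}^2\le n\norm W^2$. Taking $W=C-C'$ gives
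\begin{equation}\label{eq:joint}
\avg\big(T_{lij}(C)-T_{lij}(C')\big)^2\le4\avg\norm{W(e_i-e_j)}^2\le\frac8{n-1}\norm{C-C'}^2 .
\end{equation}

\thmrot*
\begin{proof}
Apply Lemma~\ref{lem:smooth} to $K$, with permutations acting by conjugation, and let $\eta^2=\E\Delta_K^2$. By symmetry $\E g_i\le5\eta^2/n$ for each $i$. Lemma~\ref{lem:anti}, applied to $h=T_{lij}(\widetilde K)/\sqrt8$, gives
\[
\bar\rho^2\,\E\,T_{lij}(\widetilde K)^2\le720\,\eta^2/n .
\]
By \eqref{eq:joint} and (a), we have $\E\avg(T_{lij}(K)-T_{lij}(\widetilde K))^2\le32\eta^2/(n-1)$. Combining the two bounds,
\[
\bar\rho^2\,\E\avg T_{lij}(K)^2\le1504\,\eta^2/(n-1).
\]
Finally, $\var F=\frac{n-1}2\avg\norm{F_i-F_j}^2$. So Lemma~\ref{lem:equi} and \eqref{eq:ay} give
\[
\bar\rho^2\,\E\var F\le270\cdot1504\,k\,\eta^2\le10^6\,k\,\E(\Drot_F)^2.\qedhere
\]
\end{proof}

\section*{Proof of Theorem \ref{thm:hp}}

\thmhp*
\begin{proof}
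Let $r=\bar\rho(D,\eps/2)$. In this proof, confusability is defined with balls of radius $\eps/2$, so that $x\conf y$ implies $\dist(x,y)\le\eps$. Sensitivities and the balls $B(\cdot)$ still refer to radius $\eps$.

Let $\Omega$ be an invariant subset of the event in the theorem, of the same probability, on which $K$ is tame. Define $c_S$ and $V_S$ on all datasets, using this $\Omega$, the map $\Phi=\sqrt n\,K$ and $G=0$. If $Y\in N_S(X)$, then $X\in B(Y)$, so $\norm{\Phi(X)-\Phi(Y)}^2\le2n\delta^2$ by \eqref{eq:ay}. Trying $w=\Phi(X)$ in the definition of the value gives
\begin{equation}\label{eq:close}
\norm{c_S(X)-\Phi(Y)}^2\le V_S(X)\le2n\delta^2\qquad\text{for all }Y\in N_S(X).
\end{equation}
By symmetry, $M_t=\E\,e^{V_S(X)}$ depends only on $t=|S|$. We have $M_0=\Pr[\Omega]$ and $M_t\le e^{2n\delta^2}$. We will show that $M_t$ grows geometrically.

Fix $S$ with $t=|S|\le\beta n/24$. At least three indices lie outside $S$. For distinct $l,i,j\notin S$, put
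\[
h_{lij}=e^{V_S/2}\,\psi\big(T_{lij}(c_S)\big),
\]
where $\psi$ clips to $[-1,1]$. This function changes sign when $x_i$ and $x_j$ are exchanged.

\smallskip\noindent\emph{Step 1: $h_{lij}$ is large.}
Consider three real numbers whose consecutive gaps are $a,b\ge0$. The two distances from the smallest number differ by $b$, and the two distances from the largest differ by $a$. Since $\psi(a+b)^2\le2\psi(a)^2+2\psi(b)^2$, we have
\[
\psi(a)^2+\psi(b)^2\ge\tfrac13\big(\psi(a)^2+\psi(b)^2+\psi(a+b)^2\big).
\]
Averaging over triples of entries of $\sqrt n\,F(Y)$ shows that $\avg\psi(T_{lij}(\Phi(Y)))^2\ge\beta/3$ for $Y\in\Omega$.

Now suppose that $N_S(X)$ contains some $Y$. By \eqref{eq:joint} and \eqref{eq:close}, the root-mean-square difference between $T_{lij}(c_S(X))$ and $T_{lij}(\Phi(Y))$ over all triples is at most $5\delta$. Hence
\[
\avg\psi\big(T_{lij}(c_S(X))\big)^2\ge\big(\sqrt{\beta/3}-5\delta\big)^2\ge\beta/4 .
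\]
The triples that meet $S$ contribute at most $3t/n\le\beta/8$ to this average. So the average of $h_{lij}(X)^2$ over triples outside $S$ is at least $\beta e^{V_S(X)}/8$. This also holds when $N_S(X)$ is empty. All these triples give the same expectation, and therefore
\begin{equation}\label{eq:large}
\E h_{lij}^2\ge\beta M_t/8 .
\end{equation}

\smallskip\noindent\emph{Step 2: $h_{lij}$ satisfies a two-point inequality.}
Write $h=h_{lij}=e^{V_S/2}\varphi$, so that $|\varphi|\le1$, and put $\gamma_i=e^{V_{S+i}}-e^{V_S}\ge0$. Let $X\conf_iY$, and assume without loss of generality that $V_S(X)\ge V_S(Y)$. Then
\[
|h(X)-h(Y)|\le\big(e^{V_S(X)/2}-e^{V_S(Y)/2}\big)+e^{V_S(Y)/2}\,|\varphi(X)-\varphi(Y)| .
\]
The square of the first term is at most $e^{V_S(X)}-e^{V_S(Y)}$. This is at most $\gamma_i(Y)$, since $V_S(X)\le V_{S+i}(Y)$ by Lemma~\ref{lem:step}.

The second term vanishes if $V_S(Y)=-\infty$. Otherwise both values are finite, and Lemma~\ref{lem:step} with $p=0$ gives
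\[
(\varphi(X)-\varphi(Y))^2\le8\norm{c_S(X)-c_S(Y)}^2\le16\big(\Gamma(X)+\Gamma(Y)\big).
\]
We have $e^{V_S}\Gamma\le e^{V_S}(e^\Gamma-1)=\gamma_i$ and $V_S(Y)\le V_S(X)$. So the square of the second term is at most $16(\gamma_i(X)+\gamma_i(Y))$. In all cases,
\[
(h(X)-h(Y))^2\le25\big(\gamma_i(X)+\gamma_i(Y)\big).
\]
The same argument applies with $j$ in place of $i$.

\smallskip\noindent\emph{Step 3: growth.}
Note that $\E\gamma_i=\E\gamma_j=M_{t+1}-M_t$. Apply Lemma~\ref{lem:anti} at radius $\eps/2$, on the set of all datasets. With \eqref{eq:large}, it gives $r^2\beta M_t/8\le450(M_{t+1}-M_t)$. Thus
\[
M_{t+1}\ge\Big(1+\frac{\beta r^2}{3600}\Big)M_t\ge e^{\beta r^2/3601}M_t\qquad\text{for }t=0,\dots,\lfloor\beta n/24\rfloor .
\]
There are at least $\beta n/24$ such steps, and $\beta r=600\delta$. We conclude that
\[
\Pr[\Omega]=M_0\le\exp\Big(2n\delta^2-\frac{\beta^2r^2n}{24\cdot3601}\Big)\le e^{-\delta^2n}.\qedhere
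\]
\end{proof}

\section*{Proof of Theorem \ref{thm:spheres}}

A standard regularization converts a Poincar\'e inequality into a bound at a positive radius.

\begin{lemma}\label{lem:poincare}
If $D$ has Poincar\'e constant at most $\kappa^2$, then $\bar\rho(D,\eps)\ge(1+2\kappa/\eps)^{-1}$.
\end{lemma}
\begin{proof}
Let $f$ be a point feature, and let $0<r<\eps$. Put
\[
m_x(t)=\sup\{f(z):\norm{z-x}<t\},\qquad u(x)=\frac1r\int_0^rm_x(t)\,dt .
\]
Then $|u-f|\le\Delta_f$. If $\norm{x-y}=s$, then $m_y(t)\le m_x(t+s)$, and so
\[
r\big(u(y)-u(x)\big)\le\int_0^s\big(m_x(r+t)-m_x(t)\big)\,dt .
\]
The same holds with $x$ and $y$ exchanged. Since $f$ is bounded, $u$ is Lipschitz. If $r+2s\le\eps$, every value of $m_x$ or $m_y$ in these two inequalities is within $\Delta_f(x)$ of $f(x)$. Hence $|\nabla u|(x)\le2\Delta_f(x)/r$, and
\[
\sqrt{\Var f}\le\sqrt{\Var u}+\sqrt{\E\Delta_f^2}\le(1+2\kappa/r)\sqrt{\E\Delta_f^2}.
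\]
Letting $r\to\eps$ completes the proof.
\end{proof}

\thmspheres*
\begin{proof}
The first claim follows from Lemmas~\ref{lem:mix} and~\ref{lem:poincare}. For the unit sphere, apply it with one component and $\kappa=1/\sqrt{d-1}$. With $s=\eps\sqrt{d-1}$, this gives
\[
\rho_n\ge\frac{s}{12(s+2)}\ge\frac{\min\{1,s\}}{36}.
\]
For the upper bound, consider the point features $\sqrt d\,\psi(\langle e_1,x\rangle)$ and $\sgn\langle e_1,x\rangle$. Both have variance one on the sphere, and their sensitivities are at most $\eps\sqrt d$ and $2$ respectively. The upper bound in Theorem~\ref{thm:main} now gives the claim.
\end{proof}

\end{document}
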